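# Limits of Empirical Bayes Estimation with Beta Processes of Varying Precision Based on Censored Observations

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Empirical Bayes estimation of a cumulative hazard rate on a bounded interval is studied when the precision $k$ of the beta process prior varies between component problems according to an unknown distribution on $[K^{-1},K]$. The prior has mean $\alpha$ and concentration function $ke^{-\theta\alpha}$, with $\theta$ and $K$ known. There are $m$ earlier censored samples of size at most $M$, a positive fraction of them of size $M\ge2$. In the Dirichlet case $\theta=1$ of Hong, Kim and Jung (2001), and also for $\theta=1/2,1/3,\dots$, no procedure is asymptotically optimal, however large $M$ is. When follow-up ends at a fixed time and the weight in the loss satisfies a mild condition, we show that (i) these are the only such values of $\theta$, (ii) for them the limiting minimax regret is $\{(\sqrt K-1)/(\sqrt K+1)\}^{2M/\theta+o(M)}$ for a current sample of fixed size, (iii) for every other $\theta\ne0$ the minimax regret is $m^{-\gamma}$ up to logarithmic factors, where $\gamma$ is a harmonic measure, and (iv) for $\theta=0$ and a current sample of size $M$ it is $m^{-(\kappa+o(1))/\log\log m}$ with an explicit $\kappa$. The upper bounds are attained without knowledge of $\alpha$ or the censoring distribution.

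*Keywords:* Empirical Bayes; Censoring; Beta process; Dirichlet process; Minimax regret; Stieltjes transform

## 1. INTRODUCTION

An empirical Bayes procedure borrows from earlier samples the information that one small sample lacks. Its regret is the excess of its risk over the minimum Bayes risk. It is asymptotically optimal (Robbins, 1956) if the regret tends to zero for every prior in the class considered. In nonparametric survival problems this class has usually consisted of Dirichlet processes.

Susarla and Van Ryzin (1978) treated censored data with the precision $k$ of the Dirichlet process known. Zehnwirth (1981) allowed an unknown $k$ for complete data. Hong, Kim and Jung (2001) allowed both censoring and an unknown $k$. They viewed the cumulative hazard rate (chr) as a beta process with mean $\alpha$ and concentration $ke^{-\alpha}$, and noted that two observations per component identify the prior. Their work leaves two questions. Firstly, must all components share one value of $k$? This requires that they all vary about $\alpha$ to the same degree. Secondly, when asymptotic optimality survives without this assumption, how fast can the regret decrease?

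We answer both questions for the concentration functions $ke^{-\theta\alpha}$, which include the Dirichlet case $\theta=1$ and the constant concentration $\theta=0$. Each component draws its own $k$ from an unknown distribution on $[K^{-1},K]$. Under conditions (C1)–(C4) of section 2, which include a bounded loss interval, a largest sample size $M$ and a fixed end of follow-up, the minimax regret after $m$ components is as follows. Here $n\le M$ is the current sample size.

| Prior | Minimax regret |
|---|---|
| $\theta=1,\frac12,\frac13,\dots$ | has a positive limit, which is $\left(\frac{\sqrt K-1}{\sqrt K+1}\right)^{2M/\theta+o(M)}$ as $M\to\infty$ with $n$ fixed |
| any other $\theta\neq0$ | $m^{-\gamma}(\log m)^{O(1)}$, where $0<\gamma\le1$ |
| $\theta=0$, $n=M$ | $m^{-(\kappa+o(1))/\log\log m}$ |
| $\theta=0$, $n<M$ | $m^{-1+o(1)}$ |

Thus the common precision cannot be removed from the model of Hong, Kim and Jung (2001). Yet their prior is exceptional, since for all other $\theta$ near 1 two observations per component suffice. The exponent $\gamma$ also depends on how long subjects are followed after the interval on which the loss is measured.

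The closest earlier results on a regret that does not vanish concern the binomial example of Robbins (1956). There Skibinsky (1968) gave an exponential upper bound, and Li and Yang (2026) found the exact exponential base. In that problem the sample space is finite, whereas here it is a continuum and identifiability fails only through a cancellation in the likelihood. Sharp regret rates for normal and Poisson mixtures are due to Polyanskiy and Wu (2021). We know of no earlier regret bounds for beta or Dirichlet processes with an unknown distribution of precisions.

Our proofs use a modulus of continuity as in Donoho and Liu (1991). Polyanskiy and Wu (2019) evaluate such moduli for other mixtures by complex analysis. The role of harmonic measure in analytic continuation is classical (see Trefethen, 2020), and so is the placing of zeros according to an equilibrium measure (see Saff and Totik, 1997). The step specific to our problem is to show that censored samples determine the Stieltjes transform of the mixing distribution stably on one explicit set, while the Bayes estimator needs it on another.

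We first recall two facts about beta processes.

**Definition 1.1.** (Hjort, 1990) *Let $\alpha$ be a continuous chr and $c$ a positive continuous function. We write $A\sim\mathrm{beta}\{c,\alpha\}$ if $A$ is an increasing pure jump process with independent increments and Lévy measure*
$$c(t)x^{-1}(1-x)^{c(t)-1}\,dx\,d\alpha(t),\qquad 0<x<1.$$

Given $A$, let lifetimes $X_i$ be iid with survival function $\prod_{s\le t}\{1-\Delta A(s)\}$, and let $C_i$ be independent censoring times. A censored sample $Z$ consists of the pairs $T_i=X_i\wedge C_i$, $\delta_i=I(X_i\le C_i)$. Put $N(t)=\sum_iI(T_i\le t,\delta_i=1)$ and $Y(t)=\sum_iI(T_i\ge t)$.

**Theorem 1.1.** (Hjort, 1990, Corollary 4.1) *If $A\sim\mathrm{beta}\{c,\alpha\}$, then*
$$\mathrm E(A(t)\mid Z)=\int_0^t\frac{c\,d\alpha+dN}{c+Y}.$$

Section 2 sets up the decision problem and defines the estimator. Section 3 develops the required properties of Stieltjes transforms. The main theorems are stated and proved in section 4, and section 5 contains some remarks.

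## 2. THE EMPIRICAL BAYES DECISION PROBLEM

The components $j=1,2,\dots$ are independent. The $j$th has a chr $A_j$ and yields a censored sample $(T_{ji},\delta_{ji})$, $i\le n_j$. The censoring times are iid with distribution $G$ and independent of everything else. After $m$ components we observe a current sample $Z$ of size $n$ from a new component, and estimate its chr $A$ under the loss $\int(\widehat A-A)^2dw$. We assume the following.

**(C1)** $\alpha$ is a finite, absolutely continuous chr with $\alpha(\infty)=\infty$. The support of the finite measure $w$ has a largest point $\tau<\infty$, with $\alpha(\tau)>0$ and $G[\tau,\infty)>0$.

**(C2)** $k_1,k_2,\dots$ are iid with an unknown distribution $\Pi$ on $J=[K^{-1},K]$, and $A_j\mid k_j\sim\mathrm{beta}\{k_je^{-\theta\alpha},\alpha\}$. The constants $K>1$ and $\theta\in\mathbf R$ are known.

**(C3)** $n\le M$ and $n_j\le M$ for some $M\ge2$, and the proportion of components with $n_j=M$ has a positive limit.

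For upper bounds and rates we also assume

**(C4)** $G$ is concentrated on $[0,\sigma]$ for some finite $\sigma\ge\tau$, and $G\{\sigma\}>0$. For some $b>0$ and all small $x>0$, $w\{t:\alpha(t)\ge\alpha(\tau)-x\}\ge x^b$.

**Remark 2.1.** The prior of Hong, Kim and Jung (2001) has $\theta=1$ and $\Pi$ degenerate. The condition on $w$ in (C4) holds if $w\{\tau\}>0$. It also holds if $w$ is Lebesgue measure on $[0,\tau]$ and $\alpha$ is Lipschitz.

The letter $C$ denotes positive constants that do not depend on $m$, $\Pi$ or the data. Put $z(t)=e^{\theta\alpha(t)}$, put $p=1/\theta$ when $\theta\neq0$, and let
$$f_i(k,a)=\exp\int_0^a\frac{ie^{\theta u}\,du}{k+ie^{\theta u}}=\begin{cases}\left(\dfrac{k+ie^{\theta a}}{k+i}\right)^{p},&\theta\ne0,\\[2mm] \exp\dfrac{ia}{k+i},&\theta=0.\end{cases}$$
Order the times in a sample of size $r$ as $T_{[0]}\ge\dots\ge T_{[r-1]}$, with $T_{[-1]}=\infty$ and $T_{[r]}=0$. The next lemma is the usual marginal likelihood calculation; compare Dempsey and McCullagh (2014) for constant $c$.

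**Lemma 2.1.** *Given $k$, a censored sample of size $r$ has density*
$$\ell_Z(k)=\prod_{i=1}^{r-1}f_i(k,\alpha(T_{[i]}))\prod_{s:\Delta N(s)>0}\frac{k}{\prod_{i=Y(s)-\Delta N(s)}^{Y(s)-1}\{k+iz(s)\}}\tag{2.1}$$
*with respect to a measure free of $k$. Under (C4), if $n_j=M$ and $\sigma\ge t_0\ge\dots\ge t_{M-1}\ge0$, then*
$$Q_\Pi(\mathbf t):=\frac{P(T_{j,i+1}\ge t_i,\ 0\le i<M)}{\prod_{i=0}^{M-1}P(T_{j1}\ge t_i)}=\int\prod_{i=1}^{M-1}f_i(k,\alpha(t_i))\,d\Pi(k).\tag{2.2}$$

**Proof.** Condition on $k$ and the censoring times, and write $c=k/z$. Since $A$ has independent increments, the set at risk is a Markov process. When $y$ subjects are at risk, exactly a specified $d$ of them fail together at the rate
$$\int_0^1x^d(1-x)^{y-d}cx^{-1}(1-x)^{c-1}dx=\frac{(d-1)!\,z^{d-1}k}{\prod_{i=y-d}^{y-1}(k+iz)}$$
with respect to $d\alpha$. The total rate is
$$\int_0^1\{1-(1-x)^y\}cx^{-1}(1-x)^{c-1}dx=y-\sum_{i=1}^{y-1}\frac{iz}{k+iz}.$$
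Since $Y(s)>i$ exactly when $T_{[i]}\ge s$, the density of the path is (2.1) times a factor free of $k$. The total rate also gives
$$P(X_{i+1}\ge t_i,\ 0\le i<M\mid k)=\prod_{i=0}^{M-1}e^{-\alpha(t_i)}\prod_{i=1}^{M-1}f_i(k,\alpha(t_i)).$$
The factors $e^{-\alpha(t_i)}G[t_i,\infty)$ cancel in (2.2). □

By Theorem 1.1, the Bayes estimator for known $k$ is
$$\widetilde A(t;k)=\sum_{y=0}^n\int_{\alpha(t\wedge T_{[y]})}^{\alpha(t\wedge T_{[y-1]})}\frac{k\,du}{k+ye^{\theta u}}+\sum_{s\le t}\frac{\Delta N(s)}{ke^{-\theta\alpha(s)}+Y(s)}.\tag{2.3}$$
The Bayes estimator under $\Pi$ is $\widetilde A_\Pi(t)=\int\widetilde A(t;k)\ell_Z\,d\Pi/\int\ell_Z\,d\Pi$. Equivalently,
$$\widetilde A_\Pi(t)=\alpha(t)+\int_0^tz(s)\,\psi_{\Pi,Z}(Y(s)z(s))\,\{dN(s)-Y(s)d\alpha(s)\},\tag{2.4}$$
where
$$\psi_{\Pi,Z}(\zeta)=\int\frac{\ell_Z(k)}{k+\zeta}\,d\Pi(k)\Big/\int\ell_Z\,d\Pi .$$
Thus $\psi_{\Pi,Z}$ is needed only on the set
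$$U=\{yz(s):\ y=1,\dots,n,\ 0\le s\le\tau\}.$$

By orthogonality, the regret of an estimator is $\mathrm{Reg}_m(\widehat A,\Pi)=\mathrm E\int(\widehat A-\widetilde A_\Pi)^2dw$. The minimax regret is
$$R_m=\inf_{\widehat A}\sup_\Pi\mathrm{Reg}_m(\widehat A,\Pi),$$
where $\widehat A$ is allowed to depend on $\alpha$, $G$ and $w$. It is nonincreasing in $m$.

**Lemma 2.2.** *Suppose that $|\int\ell_Zd\Pi_1/\int\ell_Zd\Pi_0-1|\le m^{-1/2}$ for all samples of size at most $M$. Let $P_0,P_1$ be the laws of the current sample under $\Pi_0,\Pi_1$. Then every estimator satisfies*
$$\max_{i=0,1}\mathrm{Reg}_m(\widehat A,\Pi_i)\ge\frac1{8e}\iint(\widetilde A_{\Pi_1}-\widetilde A_{\Pi_0})^2\,dw\,d(P_0\wedge P_1).$$

**Proof.** The $\chi^2$ divergence for each earlier sample is at most $1/m$. The Kullback–Leibler divergence for all of them together is therefore at most 1. Hence the minimum of their two joint laws has mass at least $1/(2e)$ (Tsybakov, 2009, Lemma 2.6). Add the two regrets and use $(x-a)^2+(x-a')^2\ge(a-a')^2/2$. □

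We now define an estimator that uses none of $\alpha$, $G$ and $w$. Retain only the earlier components of size $M$. Let $\widehat H$ and $\widehat H_1$ be the empirical versions of $H(t)=P(T_{j1}\ge t)$ and $H_1(t)=P(T_{j1}\le t,\delta_{j1}=1)$. Let $\widehat\alpha=\int d\widehat H_1/\widehat H$ be the Nelson–Aalen estimator, and let $\widehat Q$ be the empirical version of the ratio in (2.2). From a finite $1/m$-net of the distributions on $J$ in Wasserstein distance, choose $\widehat\Pi$ to minimize
$$\sup_{\mathbf t:\ \widehat H(t_0)>0}\Big|\widehat Q(\mathbf t)-\int\prod_{i=1}^{M-1}f_i(k,\widehat\alpha(t_i))\,d\widehat\Pi(k)\Big|,$$
the supremum being over ordered $\mathbf t$. Let $\widehat A_m$ be $\widetilde A_{\widehat\Pi}$ computed from (2.1) and (2.3) with $\widehat\alpha$ in place of $\alpha$. Put $\overline R_m=\sup_\Pi\mathrm{Reg}_m(\widehat A_m,\Pi)\ge R_m$, and define the modulus
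$$W(\varepsilon)=\sup\big\{|\psi_{\Pi_1,Z}(\zeta)-\psi_{\Pi_0,Z}(\zeta)|:\ \|Q_{\Pi_1}-Q_{\Pi_0}\|_\infty\le\varepsilon,\ \zeta\in U,\ Z\text{ of size }n\big\}.$$

**Lemma 2.3.** *Under (C1)–(C4), with $\varepsilon_m=C(\log m/m)^{1/2}$ and a constant $C_0$ free of $M$,*
$$\overline R_m\le C_0W(\varepsilon_m)^2+O(\log m/m).$$
*Moreover, $W(\varepsilon)\to W(0)$ as $\varepsilon\to0$.*

**Proof.** All times are at most $\sigma$, so $C^{-1}\le\ell_Z\le C$ on $J$. The functions $f_i$, (2.1) and (2.3) are uniformly Lipschitz in $k$ and in the values of $\alpha$ that enter them, as long as those values stay bounded.

Kiefer's (1961) inequality bounds the probability that a multivariate empirical distribution function based on $r$ observations errs anywhere by more than $x$ by $Ce^{-rx^2}$, with $C$ depending only on the dimension. So, outside an event of probability $O(m^{-2})$, all the empirical probabilities above have uniform error $O((\log m/m)^{1/2})$. As $H(\sigma)>0$, so does $\widehat Q$. So does $\widehat\alpha$ on $[0,\sigma]$, by integrating by parts the last term of
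$$\widehat\alpha-\alpha=\int(\widehat H^{-1}-H^{-1})\,d\widehat H_1+\int H^{-1}d(\widehat H_1-H_1).$$
Comparing $\widehat\Pi$ with the net point nearest to $\Pi$ gives $\|Q_{\widehat\Pi}-Q_\Pi\|_\infty\le\varepsilon_m$. For $t\le\tau$, (2.4) then yields
$$|\widehat A_m(t)-\widetilde A_\Pi(t)|\le n\{1+\alpha(\tau)\}\max\{1,z(\tau)\}\,W(\varepsilon_m)+C\varepsilon_m.$$
On the exceptional event we use $0\le\widehat A_m\le\widehat\alpha+n\le1+\log m+n$.

Finally, the distributions on $J$ form a weakly compact set. By the Lipschitz bounds, $Q_\Pi$ and $\psi_{\Pi,Z}(\zeta)$ are weakly continuous in $\Pi$, uniformly in their other arguments. This gives the last assertion. □

## 3. RELATED TRANSFORMS AND THEIR PROPERTIES

For a signed measure $\nu$ on $J$ with total variation $\|\nu\|$, let
$$\nu^*(\zeta)=\int\frac{d\nu(k)}{k+\zeta}.$$
This function is holomorphic on the Riemann sphere outside $-J$, and $|\nu^*(\zeta)|\le\|\nu\|/\mathrm{dist}(\zeta,-J)$.

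Put $k_0=(K+K^{-1})/2$ and $h=(K-K^{-1})/2$. The relation $\zeta+k_0=h(\varphi+\varphi^{-1})/2$ defines a conformal map $\varphi(\zeta)$ of the complement of $-J$ onto the unit disc. On the positive axis $\varphi$ decreases to 0, and
$$\varphi(1)=\frac{\sqrt K-1}{\sqrt K+1}.$$
The Green function with pole at $a>0$ is
$$g(\zeta,a)=\log\left|\frac{1-\varphi(a)\varphi(\zeta)}{\varphi(a)-\varphi(\zeta)}\right|\ge0 .$$
Three properties follow from this formula.

**(G1)** For $x>0$, $g(x,a)=g(a,x)$ increases in $a$ on $(0,x)$ and decreases on $(x,\infty)$.

**(G2)** As $a\to\infty$, $g(x,a)\to-\log\varphi(x)$ uniformly for bounded $x>0$.

**(G3)** Near $-J$, $g(\zeta,a)\le C\,\mathrm{dist}(\zeta,-J)^{1/2}$ uniformly in $a>0$.

**Lemma 3.1.** *For any $a_1,\dots,a_r>0$ there are distributions $\Pi_0,\Pi_1$ on $J$ such that $\nu=\Pi_1-\Pi_0$ has*
$$\nu^*(\zeta)=\frac{2\varphi(\zeta)^2}{h\{1-\varphi(\zeta)^2\}}\prod_{l=1}^r\frac{\varphi(a_l)-\varphi(\zeta)}{1-\varphi(a_l)\varphi(\zeta)}.\tag{3.1}$$

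**Proof.** Let $\Pi_0$ be the law of $k=k_0-h\cos\vartheta$, with $\vartheta$ uniform on $(0,\pi)$. Writing $\varphi=\varphi(\zeta)$, we have $k+\zeta=h(1-2\varphi\cos\vartheta+\varphi^2)/(2\varphi)$. The expansion of the Poisson kernel gives
$$\int\frac{\cos l\vartheta}{k+\zeta}\,d\Pi_0=\frac{2\varphi^{l+1}}{h(1-\varphi^2)}.$$
The function $B(x)=x\prod_l\{\varphi(a_l)-x\}/\{1-\varphi(a_l)x\}$ has real Taylor coefficients, vanishes at 0 and has modulus 1 on the unit circle. Hence $d\Pi_1=\{1+\mathrm{Re}\,B(e^{\mathrm i\vartheta})\}d\Pi_0$ is a distribution, and termwise integration gives (3.1). □

In the rest of this section we assume (C1)–(C4) and that $\theta\notin\{1,1/2,1/3,\dots\}$. Let
$$I_i=\{iz(t):0\le t\le\sigma\},\qquad S=I_1\cup\dots\cup I_{M-1}.$$
If $\theta=0$, then $S=\{1,\dots,M-1\}$, and we put
$$\kappa=\sum_{i=1}^{M-1}g(M,i).\tag{3.2}$$

If $\theta\ne0$, then $S$ is a finite union of nondegenerate intervals. Let $\omega$ be its harmonic measure: the continuous function on the sphere that equals 1 on $S$, equals 0 on $-J$ and is harmonic elsewhere. It is the Green potential
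$$\omega(\zeta)=\int g(\zeta,a)\,d\mu(a)$$
of a finite positive measure $\mu$ on $S$ (Saff and Totik, 1997, section II.5). The density of $\mu$ is a multiple of the normal derivative of $\omega$. By reflection, $\omega$ is smooth up to either side of $S$, and is a smooth function of $\sqrt{\zeta-a}$ at an endpoint $a$. So the density has at most inverse square root singularities at the endpoints. Put
$$\zeta_0=\max U=n\max\{1,z(\tau)\},\qquad\gamma=\omega(\zeta_0).\tag{3.3}$$

For every $\theta$, a point $yz(s)$ of $U$ lies in $I_y$ if $y<M$. If $y=M$, it lies in $I_{M-1}$ or to the right of it. Hence
$$U\setminus S\subset(\max S,\zeta_0].\tag{3.4}$$
For $\theta\neq0$, (G1) shows that $\omega$ decreases to the right of $S$, so $\gamma=\min_U\omega$.

Let $\varepsilon>0$ be small, and put $L=\log(1/\varepsilon)$ and $q=\lceil L/\log L\rceil$. We treat both cases together with the notation
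$$\rho=L^{-2},\ \ \Lambda=L^{O(1)}\quad(\theta\ne0);\qquad\rho=1/q,\ \ \Lambda=e^{o(L)}\quad(\theta=0).$$
Here $\Lambda\ge1$ is a function of $\varepsilon$ that may change from line to line, but does not depend on the measures, samples or points involved. Write $F^\rho$ for the closed complex $\rho$-neighbourhood of a set $F$.

For $0\le a\le\alpha(\sigma)$, the function $f_i(-\zeta,a)$ is holomorphic and zero-free on the sphere outside $I_i$. Its formula gives
$$\Lambda^{-1}\le|f_i(-\zeta,a)|\le\Lambda\quad\text{if }\mathrm{dist}(\zeta,I_i)\ge\rho/4.\tag{3.5}$$
In (2.1) a denominator with $i=0$ cancels the numerator $k$. Thus, for samples of size at most $M$, $\ell_Z(-\zeta)$ is holomorphic on the sphere outside $S$, and is bounded by $\Lambda$ at distance at least $\rho/4$ from $S$.

**Lemma 3.2.** *Let $V$ be holomorphic and bounded by $C$ on a fixed neighbourhood of a nondegenerate compact interval $I$, with $|V|\le\varepsilon$ on $I$. Then $V=O(\varepsilon)$ within distance $L^{-2}$ of $I$, and $V^{(l)}=O(L^{2l}\varepsilon)$ on $I$ for each fixed $l$.*

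**Proof.** Take $I=[-1,1]$ and apply the three circles theorem to $V((u+u^{-1})/2)$ on a fixed annulus with inner radius 1. Points within $L^{-2}$ of $I$ have $\log|u|\le C/L$, so there $|V|\le C\varepsilon^{1-C/L}=O(\varepsilon)$. Cauchy's estimates bound the derivatives. □

**Lemma 3.3.** *Let $S'=I_1\cup\dots\cup I_i$ with $i<M$. Suppose that $\nu(J)=0$ and $|\nu^*|\le\Lambda\varepsilon$ on $S'^\rho$. Let $f(-\zeta)$ be holomorphic on the sphere outside $S'$, and bounded by $\Lambda$ at distance at least $\rho/4$ from $S'$. Then $|\int f\,d\nu|\le\Lambda\varepsilon$, and for $\mathrm{Re}\,\zeta>0$,*
$$\int\frac{f(k)}{k+\zeta}\,d\nu(k)=f(-\zeta)\nu^*(\zeta)\,I(\zeta\notin S'^{\rho/2})+O(\Lambda\varepsilon).$$

**Proof.** Let $\Gamma$ be the boundary of $S'^{\rho'}$, where $\rho'\le\rho$. If $V$ is holomorphic on and outside $\Gamma$, including at infinity, then Cauchy's formula and $\nu(J)=0$ give
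$$\int V(-k)\,d\nu(k)=-\frac1{2\pi\mathrm i}\oint_\Gamma V(\xi)\nu^*(\xi)\,d\xi .$$
For the first assertion take $V(\xi)=f(-\xi)$ and $\rho'=\rho$. If $\zeta\in S'^{\rho/2}$, take $V(\xi)=f(-\xi)/(\zeta-\xi)$ and $\rho'=\rho$. Otherwise take $V(\xi)=\{f(-\xi)-f(-\zeta)\}/(\zeta-\xi)$ and $\rho'=\rho/4$. In each case $|V|\le8\Lambda/\rho$ on $\Gamma$, and $\Gamma$ has bounded length. □

The next theorem is where the excluded values of $\theta$ arise.

**Theorem 3.1.** *If $\nu=\Pi_1-\Pi_0$ and $\|Q_{\Pi_1}-Q_{\Pi_0}\|_\infty\le\varepsilon$, then $|\nu^*|\le\Lambda\varepsilon$ on $S^\rho$.*

**Proof.** Fix $1\le i<M$. Put $f=\prod_{l=1}^{i-1}f_l(\cdot,\alpha(\sigma))$ and $d\lambda=f\,d\nu$, so that $\|\lambda\|\le C$. In (2.2) take $t_l=\sigma$ for $l<i$ and $t_l=0$ for $l>i$. This gives
$$\Big|\int f_i(k,a)\,d\lambda(k)\Big|\le\varepsilon,\qquad0\le a\le\alpha(\sigma).\tag{3.6}$$
With $v=i/(k+i)\in(0,1)$ and $x=\zeta/i-1$, we have $i\lambda^*(\zeta)=\int v(1+xv)^{-1}d\lambda$. We first show that $|\lambda^*|\le\Lambda\varepsilon$ on $I_i^\rho$.

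Suppose $\theta\ne0$. The function $V(x)=\int(1+xv)^pd\lambda$ is holomorphic for $\mathrm{Re}\,x>-1$, with uniform bounds on compact sets. By (3.6), $|V|\le\varepsilon$ on the interval with endpoints $0$ and $z(\sigma)-1$. By Lemma 3.2, each of its derivatives
$$V^{(l)}(x)=[p]_l\int v^l(1+xv)^{p-l}d\lambda,\qquad[p]_l=p(p-1)\cdots(p-l+1),$$
is bounded by $\Lambda\varepsilon$ there. Since $p$ is not a nonnegative integer, no $[p]_l$ vanishes.

Fix an integer $r\ge1$ with $\beta=r-p-1\ge1$. Differentiating $\{(1-s)/(1+sy)\}^\beta$ in $s$ shows that
$$\beta\int_0^1(1-s)^{\beta-1}(1+sy)^{-\beta-1}ds=\frac1{1+y},\qquad y>-1.$$
Expand $v/(1+xv)$ as a finite geometric series and apply this identity to the remainder. We obtain
$$i\lambda^*(\zeta)=\sum_{l=1}^{r-1}\frac{(-x)^{l-1}V^{(l)}(0)}{[p]_l}+\frac{\beta(-x)^{r-1}}{[p]_r}\int_0^1(1-s)^{\beta-1}V^{(r)}(sx)\,ds.$$
Hence $|\lambda^*|\le\Lambda\varepsilon$ on $I_i$. Lemma 3.2, applied to $\lambda^*/\Lambda$, extends the bound to $I_i^\rho$.

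Suppose $\theta=0$, and put $\lambda_l=\int v^ld\lambda$, so that $|\lambda_l|\le C$. Since $\log q!\sim L$, (3.6) gives
$$\Big|\sum_{l=0}^q\lambda_la^l/l!\Big|\le\varepsilon+C^q/q!\le\Lambda\varepsilon,\qquad0\le a\le\alpha(\sigma).$$
A polynomial of degree $q$ bounded by 1 on a fixed interval has coefficients at most $C^q=e^{o(L)}$. Therefore $|\lambda_l|\le l!\,\Lambda\varepsilon$ for $l\le q$. On $I_i^\rho$ we have $|x|\le1/q$, so
$$|i\lambda^*(\zeta)|\le\sum_{l\ge1}q^{1-l}|\lambda_l|\le q\Lambda\varepsilon+Cq^{-q},$$
which is again of the form $\Lambda\varepsilon$.

We finish by induction on $i$. For $i=1$ we have $\lambda=\nu$. Suppose the bound for $\nu^*$ holds on $S'^\rho$, where $S'=I_1\cup\dots\cup I_{i-1}$. For $\zeta\in I_i^\rho\setminus S'^\rho$, Lemma 3.3 gives $\lambda^*(\zeta)=f(-\zeta)\nu^*(\zeta)+O(\Lambda\varepsilon)$. By (3.5), $|f(-\zeta)|\ge\Lambda^{-1}$, so $|\nu^*(\zeta)|\le\Lambda\varepsilon$. □

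**Theorem 3.2.** *(a) Let $\nu=\Pi_1-\Pi_0$ satisfy $|\nu^*|\le\Lambda\varepsilon$ on $S^\rho$. If $\theta\ne0$, then $|\nu^*|\le\Lambda\varepsilon^\gamma$ on $U$. If $\theta=0$, then $|\nu^*(M)|\le e^{-(\kappa+o(1))q}$.*

*(b) There is a $\nu=\Pi_1-\Pi_0$ with $|\nu^*|\le\Lambda\varepsilon$ on $S^\rho$ and the following property. If $\theta\ne0$, then $\nu^*(\zeta)\ge C^{-1}\varepsilon^{\omega(\zeta)}$ for $\max S<\zeta\le\zeta_0$. If $\theta=0$, then $\nu^*(M)\ge C^{-1}e^{-\kappa q}$.*

**Proof.** (a) Write $\Lambda\varepsilon=e^{-L'}$, so that $L'\sim L$. Let $u=\omega$ if $\theta\ne0$. If $\theta=0$, let $u=\sum_{i<M}g(\cdot,i)/(\log q+C)$, with $C$ so large that $u\le1$ on the boundary of $S^\rho$.

The function $\log|\nu^*|+L'u$ is subharmonic outside $S^\rho$ and the $L^{-2}$-neighbourhood of $-J$. It is at most 0 on the boundary of the first set. By (G3) it is at most $\log(2L^2)+C$ on the boundary of the second. The maximum principle gives $|\nu^*|\le CL^2e^{-L'u}$ outside the two sets, and both assertions follow.

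(b) If $\theta=0$, use Lemma 3.1 with each of the zeros $1,\dots,M-1$ repeated $q$ times. Then $|\nu^*|\le C(C/q)^q\le\Lambda\varepsilon$ on $S^\rho$, and $\nu^*(M)$ is a positive constant times $e^{-\kappa q}$.

If $\theta\ne0$, put $r=\lfloor L\mu(S)\rfloor$ and $L_1=r/\mu(S)$, so that $L-C\le L_1\le L$. Choose $\min S=a_0<\dots<a_r=\max S$ dividing $\mu$ into parts of mass $1/L_1$. Use Lemma 3.1 with the zeros $a_1,\dots,a_{r-1}$. The averages
$$\bar g_l(x)=L_1\int_{a_{l-1}}^{a_l}g(x,a)\,d\mu(a),\qquad l=1,\dots,r,$$
have sum $L_1\omega(x)$. For $x>\max S$, (G1) gives $g(x,a_l)\le\bar g_{l+1}(x)$, so $\sum_{l=1}^{r-1}g(x,a_l)\le L\omega(x)$. All factors in (3.1) are positive at such $x$, and the lower bound follows.

For $x\in S\cap[a_{j-1},a_j]$, (G1) gives $\bar g_l(x)\le g(x,a_l)$ when $l<j$, and $\bar g_l(x)\le g(x,a_{l-1})$ when $l>j$. Thus $\sum_{l=1}^{r-1}g(x,a_l)\ge L_1-\bar g_j(x)$. By Jensen's inequality and the bound on the density of $\mu$,
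$$e^{\bar g_j(x)/4}\le CL\int|x-a|^{-1/4}d\mu(a)\le CL .$$
Hence $|\nu^*|\le CL^4\varepsilon$ on $S$, and Lemma 3.2 extends this to $S^\rho$. □

## 4. LOWER BOUNDS AND ASYMPTOTIC OPTIMALITY

**Theorem 4.1.** (failure of asymptotic optimality) *Assume (C1)–(C3), and let $p=1/\theta$ be a positive integer.*

*(a) There are distributions $\Pi_0,\Pi_1$ and a constant $c_0>0$ such that $\max_{i}\mathrm{Reg}_m(\widehat A,\Pi_i)\ge c_0$ for every $m$ and every estimator, even if $\alpha$ and $G$ are known.*

*(b) Assume also (C4). As $M\to\infty$ with $n,\theta,K,\alpha,G,w$ fixed, both $\lim_mR_m$ and $\limsup_m\overline R_m$ are of the form*
$$\left(\frac{\sqrt K-1}{\sqrt K+1}\right)^{2pM+o(M)}.$$

**Theorem 4.2.** (minimax rates) *Assume (C1)–(C4), and let $\theta\notin\{1,1/2,1/3,\dots\}$.*

*(a) If $\theta\ne0$, then with $\gamma\in(0,1]$ given by (3.3) and for all large $m$,*
$$m^{-\gamma}(\log m)^{-C}\le R_m\le\overline R_m\le m^{-\gamma}(\log m)^{C}.$$
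*Here $\gamma=1$ if and only if $n<M$ or*
$$\theta\{\alpha(\sigma)-\alpha(\tau)\}\ge\log\frac M{M-1}.\tag{4.1}$$

*(b) If $\theta=0$ and $n=M$, then with $\kappa$ given by (3.2), both $R_m$ and $\overline R_m$ are of the form*
$$\exp\Big\{-(\kappa+o(1))\frac{\log m}{\log\log m}\Big\}.$$
*If $\theta=0$ and $n<M$, both are $m^{-1+o(1)}$.*

**Corollary 4.1.** *Under (C1)–(C4), an asymptotically optimal procedure exists if and only if $\theta\notin\{1,1/2,1/3,\dots\}$.*

Both proofs start from the following identity, in which $\nu=\Pi_1-\Pi_0$:
$$D_Z(\zeta):=\psi_{\Pi_1,Z}(\zeta)-\psi_{\Pi_0,Z}(\zeta)=\frac{\int\ell_Z(k)(k+\zeta)^{-1}d\nu-\psi_{\Pi_0,Z}(\zeta)\int\ell_Z\,d\nu}{\int\ell_Z\,d\Pi_1}.\tag{4.2}$$

**Proof of Theorem 4.1.** Constants in this proof do not depend on $M$. Let $\mathcal R_M$ be the linear span of $1$ and the functions $(k+i)^{-l}$ with $1\le i<M$ and $1\le l\le p$.

Each index $i\ge1$ occurs at most once in the denominators of the second product in (2.1). If it occurs at time $s$, then $T_{[i]}=s$, and the factor $k+iz(s)$ cancels against the numerator of $f_i$. Since $\ell_Z$ is also bounded at infinity, $\ell_Z\in\mathcal R_r$ for samples of size $r$.

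Call $\Pi_0,\Pi_1$ matched if $\nu^*$ has zeros of order at least $p$ at $1,\dots,M-1$. Then $\nu$ annihilates $\mathcal R_M$, so the two priors give the same law to every sample of size at most $M$. For noninteger $\zeta>0$, the function $\{\ell_Z(k)-\ell_Z(-\zeta)\}/(k+\zeta)$ also belongs to $\mathcal R_M$. Hence (4.2) becomes
$$D_Z(\zeta)=\ell_Z(-\zeta)\nu^*(\zeta)\Big/\int\ell_Z\,d\Pi_1,\tag{4.3}$$
which extends by continuity to all $\zeta>0$.

For a matched pair, $\log|\nu^*|+p\sum_{i<M}g(\cdot,i)$ is subharmonic outside $-J$. For large $M$, (G3) bounds it by $\log(2M^2)+C$ at distance $M^{-2}$ from $-J$. Therefore
$$|\nu^*(\zeta)|\le CM^2\exp\Big\{-p\sum_{i<M}g(\zeta,i)\Big\},\qquad\zeta>0.$$
The terms with $i<n$ compensate for the poles of $\ell_Z(-\zeta)$. Applying (G2) and $g\geq0$ to the other terms, we obtain
$$|D_Z(\zeta)|\le\varphi(\zeta)^{pM}e^{o(M)},\qquad\zeta\in U.\tag{4.4}$$
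This is uniform over matched pairs and over current samples with $z(T_{[1]})$ bounded.

*Lower bound.* Take the matched pair of Lemma 3.1 with zeros $1,\dots,M-1$, each repeated $p$ times. Fix $\eta>0$ with $1+3\eta<\min\{2,z(\tau)\}$, and consider the event
$$\mathcal E=\{T_{[0]}\ge\tau,\ z(T_{[1]})\le1+\eta\}.$$
By the rates in the proof of Lemma 2.1 and $G[\tau,\infty)>0$, its probability given $k$ is bounded away from zero on $J$. The set of $t\le\tau$ with $z(t)>1+3\eta$ has positive $w$-measure. For such $t$, and almost surely on $\mathcal E$, (2.4) gives
$$\widetilde A_{\Pi_1}(t)-\widetilde A_{\Pi_0}(t)=\int_0^{T_{[1]}}zD_Z(Yz)(dN-Yd\alpha)-p\int_{z(T_{[1]})}^{z(t)}D_Z(\zeta)\,d\zeta .$$
The first integral vanishes if $n=1$, and otherwise $Yz\ge2$ throughout it. By (4.4), this integral and the part of the second with $\zeta\ge2$ are at most $\varphi(2)^{pM}e^{o(M)}$ in absolute value.

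On the interval $(z(T_{[1]}),2)$, neither $\ell_Z(-\zeta)$ nor $\nu^*(\zeta)$ has a zero or a pole, so $D_Z$ has constant sign. On $[1+2\eta,1+3\eta]$, $|\ell_Z(-\zeta)|$ is bounded away from zero. There (3.1) and (G2) also give $|\nu^*(\zeta)|\ge\varphi(1+3\eta)^{pM}e^{-o(M)}$. Since $\varphi(1+3\eta)>\varphi(2)$, for large $M$ we have
$$|\widetilde A_{\Pi_1}(t)-\widetilde A_{\Pi_0}(t)|\ge\varphi(1+3\eta)^{pM}e^{-o(M)}.$$
By Lemma 2.2, the larger of the two regrets is at least $\varphi(1+3\eta)^{2pM}e^{-o(M)}$ for every $m$. A pair matched for one value of $M$ is matched for all smaller values, so (a) holds for every $M$. Letting $\eta\to0$ gives the lower bound in (b).

*Upper bound.* Suppose $Q_{\Pi_1}=Q_{\Pi_0}$. By (2.2), the polynomial
$$\int\prod_{i=1}^{M-1}\Big(1+\frac{ix_i}{k+i}\Big)^pd\nu(k)$$
vanishes for $z(\sigma)-1\ge x_1\ge\dots\ge x_{M-1}\ge0$, and hence identically. Its coefficients of $x_i^l$ show that the pair is matched. Since $U\subset[1,\infty)$, (4.4) gives $W(0)\le\varphi(1)^{pM}e^{o(M)}$. Lemma 2.3 completes the proof. □

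**Proof of Theorem 4.2.** Whenever $|\nu^*|\le\Lambda\varepsilon$ on $S^\rho$, Lemma 3.3 and (4.2) give, uniformly in $Z$ and $\zeta\in U$,
$$\Big|\int\ell_Z\,d\nu\Big|\le\Lambda\varepsilon,\qquad D_Z(\zeta)=\frac{\ell_Z(-\zeta)\nu^*(\zeta)}{\int\ell_Z\,d\Pi_1}\,I(\zeta\notin S^{\rho/2})+O(\Lambda\varepsilon).\tag{4.5}$$

*Upper bounds.* By Theorem 3.1, both (4.5) and Theorem 3.2(a) apply to every pair in the definition of $W(\varepsilon)$. If $\theta\ne0$, they give $W(\varepsilon)\le\Lambda\varepsilon^\gamma$. If $\theta=0$ and $n<M$, then $U\subset S$, so $W(\varepsilon)\le\Lambda\varepsilon$. If $\theta=0$ and $n=M$, then $U\setminus S=\{M\}$ and $|\ell_Z(-M)|\le C$, so $W(\varepsilon)\le e^{-(\kappa+o(1))q}$. Now apply Lemma 2.3, noting that $2q\sim\log m/\log\log m$ when $\varepsilon=\varepsilon_m$.

*Lower bounds.* Let $Z^\circ$ be the current sample in which all subjects are censored at $\sigma$. Under every $\Pi$ it has probability at least $(e^{-\alpha(\sigma)}G\{\sigma\})^n$.

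First take $\Pi_0$ and $\Pi_1$ degenerate at $1$ and at $1+C^{-1}m^{-1/2}$. For large $C$, Lemma 2.2 applies, because $\ell_Z$ is Lipschitz and bounded below. At $Z^\circ$ the derivative of (2.3) in $k$ is at least a positive constant times $\alpha(t)$. Hence $R_m\ge C^{-1}/m$. This settles all cases with $\zeta_0\in S$.

Suppose now that $\zeta_0\notin S$, so that $n=M$. Take the pair of Theorem 3.2(b), with $\varepsilon=m^{-1/2}(\log m)^{-C}$ for a large $C$ if $\theta\ne0$, and $\varepsilon=m^{-1/2-\eta}$ for a fixed $\eta>0$ if $\theta=0$. By the first part of (4.5), Lemma 2.2 applies for large $m$. At $Z^\circ$, (2.4) gives
$$\widetilde A_{\Pi_0}(t)-\widetilde A_{\Pi_1}(t)=\int_0^{\alpha(t)}\zeta(u)D_{Z^\circ}(\zeta(u))\,du,\qquad\zeta(u)=Me^{\theta u}.\tag{4.6}$$
Both $\nu^*(\zeta)$ and $\ell_{Z^\circ}(-\zeta)=\prod_if_i(-\zeta,\alpha(\sigma))$ are positive on $(\max S,\zeta_0]$, and the latter is bounded away from zero near $\zeta_0$. By (3.4), the main term of (4.5) is therefore nonnegative throughout (4.6).

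If $\theta=0$, then $\zeta(u)=M$, and (4.6) is at least $C^{-1}\alpha(t)e^{-\kappa q}-\Lambda\varepsilon$. Thus $R_m\ge C^{-1}e^{-2\kappa q}$, where $2q\sim(1+2\eta)\log m/\log\log m$. Let $\eta\to0$.

If $\theta\ne0$, consider $t$ with $\alpha(t)\ge\alpha(\tau)-1/L$. By (C4) these $t$ have $w$-measure at least $L^{-b}$. In the main term retain only $u\in[\alpha(\tau)-2/L,\alpha(\tau)-1/L]$ when $\theta>0$, and $u\in[0,1/L]$ when $\theta<0$. There $|\zeta(u)-\zeta_0|\le C/L$, so $\omega(\zeta(u))\le\gamma+C/L$ and $\nu^*(\zeta(u))\ge C^{-1}\varepsilon^\gamma$. Hence (4.6) is at least $C^{-1}\varepsilon^\gamma/L-\Lambda\varepsilon$. As $\gamma<1$, we obtain $R_m\ge C^{-1}\varepsilon^{2\gamma}L^{-2-b}$, which is the required bound.

Finally, $\gamma=1$ exactly when $\zeta_0\in S$. This always holds for $n<M$. For $n=M$ it means that $\theta>0$ and $Mz(\tau)\le(M-1)z(\sigma)$, which is (4.1). □

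## 5. CONCLUDING REMARKS

The failure in Theorem 4.1 is already visible at a prior of Hong, Kim and Jung (2001). Let $\theta=1$ and $M=2$. Let $\Pi_0$ be degenerate at 1, and let $\Pi_1$ give equal mass to $K^{-1}$ and $K$. Both have $\int(k+1)^{-1}d\Pi=1/2$, so no number of pairs can tell a common precision from a varying one. Yet for a pair with tied failures, (4.3) gives
$$D_Z(\zeta)=\frac{K+K^{-1}-2}{(\zeta+1)(\zeta+K)(\zeta+K^{-1})}>0,$$
so the two Bayes estimators differ. The other exceptional priors are built from Dirichlet processes too. Given $k$, the process with $\theta=1/p$ is the sum of $p$ independent $\mathrm{beta}\{ke^{-\alpha/p},\alpha/p\}$ processes, each the chr of a Dirichlet process.

For $n=M=2$ the exponent is given by elliptic integrals. Write $S=[s_1,s_2]$, whose endpoints are $1$ and $z(\sigma)$, and put $P(x)=(x+K)(x+K^{-1})(x-s_1)(x-s_2)$. If $\zeta_0>s_2$, the Schwarz–Christoffel map of the upper half plane onto a rectangle gives
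$$\gamma=1-\int_{s_2}^{\zeta_0}\frac{dx}{\sqrt{P(x)}}\Big/\int_{-1/K}^{s_1}\frac{dx}{\sqrt{P(x)}}.$$
For example, let $\theta=K=2$ and let $\tau$ be the median of the marginal lifetime distribution. If follow-up stops at $\tau$, then $\gamma\approx0.71$. By (4.1), $\gamma=1$ once follow-up continues until the marginal survival probability has fallen to $2^{-3/2}$.

We have not determined the powers of $\log m$ in Theorem 4.2(a). The rates for unknown $\theta$, for unlimited follow-up, and for a loss on the survival function also remain open.
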